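# Testing Cross-Sectional Dependence in Clustered Data with Many Regressors and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Basak and Das (2026) test for weak within-cluster dependence by regressing squared cluster scores on cluster size. Their chi-square limit keeps the number $k$ of regressors fixed, and assumes that the residual-based squared scores are independent and have four moments. We derive the limit from the regression model itself, with any $p>2$ moments, and find the exact rate at which $k$ may grow. Let $\rho$ be the largest share of one cluster in the variation of cluster sizes. The chi-square approximation holds if $k^{\nu(p)}\rho\to0$, and for every $p$ it can fail when this limit is positive. The exponent $\nu(p)$ has three regimes, separated by $p=(3+\sqrt3)/2$ and $p=(3+\sqrt5)/2$. We also obtain the limit law when the score variances differ across clusters.

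## 1. Introduction

In many regressions the observations come in groups, such as the households of a district, and errors in the same group are correlated. The strength of this correlation determines how fast least squares converges and which standard errors are appropriate (Djogbenou et al. 2019; Hansen and Lee 2019). Tests for the level of clustering take independence between known subclusters as their null hypothesis (Cai 2021; MacKinnon et al. 2023). Dey, Basak and Das (2026), henceforth DBD, need no subclusters. They regress the $k$ normalized squared scores of each of $G$ clusters on cluster size, and form a robust Wald statistic $W$ for the slope. Their Theorem 2.1 gives $W\to_d\chi^2_k$ for fixed $k$, provided that the squared scores are independent, with a common mean and bounded fourth moments. DBD acknowledge that estimating the coefficients links the clusters. In fact, independence cannot hold for continuous data (Remark 1).

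The statistic $W$ is a weighted relative of Hotelling's statistic, for which much is known when independent vectors are observed directly. In fixed dimension, Liu et al. (2026) give sharp error bounds under $2<p\le3$ moments, and Wang and Zhou (2026) characterize the chi-square limit. In growing dimension, Hjort et al. (2009) treat bounded coordinates under $k^3/G\to0$, and Chen et al. (2009) improve the rate under a structured multivariate model. For Gaussian data, He et al. (2021) show that $k=o(G^{2/3})$ is necessary and sufficient for chi-square calibration of the likelihood ratio test of a mean. Other calibrations reach larger dimensions under independent coordinates (Pan and Zhou 2011) or symmetry (Boot and Ligtenberg 2023). Li et al. (2026) identify a critical tail index $5/2$ for the $F$ calibration, and Kock and Preinerstorfer (2023) find moment-dependent dimension thresholds for maxima of sums. These results do not cover $W$, whose inputs are skewed, have dependent coordinates, and all involve the same $k$ estimated coefficients.

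We determine the range of validity of the test as it is actually computed. For every $p>2$ we give an exponent $\nu(p)$ such that $W$ is approximately $\chi^2_k$ when $k^{\nu(p)}\rho\to0$, and we show that this condition is sharp. When $\rho$ is of order $1/G$, the range is $k=o(G^{1/\nu(p)})$. It reaches the Gaussian range $k=o(G^{2/3})$ exactly at $p=(3+\sqrt5)/2$, so the squared scores need not have a third moment. The reason is that squares are nonnegative, which limits how many of them can be large at once. We then remove the assumption of a common mean.

Section 2 sets out the model and the results. Section 3 describes the designs that attain the boundary, and Section 4 concludes. Proofs are in Appendix A.

## 2. Methodology

### 2.1. Model and dependence structure

The model is
$$Y_g=X_g\theta+\epsilon_g,\qquad g=1,\dots,G,$$
where $X_g$ is $N_g\times k$. The sizes $N_g$ are non-random and not all equal, with sum $N_{tot}$ and mean $\bar N$. Limits are taken as $G\to\infty$. Everything, including $k$, may depend on $G$, except for two constants $K\ge1$ and $p>2$. We write $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean or spectral norm.

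**Assumption 1.** The pairs $(X_g,\epsilon_g)$ are independent. Almost surely, $E[\epsilon_g\mid X_g]=0$ and $\Omega_g=E[\epsilon_g\epsilon_g'\mid X_g]\preceq KI$.

**Assumption 2.** Almost surely, $Q_g=X_g'X_g/N_g$ satisfies $K^{-1}I\preceq Q_g\preceq KI$.

The bound on $\Omega_g$ is what DBD call weak dependence. Define
$$s_N^2=\sum_g(N_g-\bar N)^2,\qquad a_g=\frac{N_g-\bar N}{s_N},\qquad \rho=\max_g a_g^2 .$$
Then $\sum_g a_g=0$, $\sum_g a_g^2=1$ and $\rho\ge1/G$. The normalized score and its centered square are
$$u_g=N_g^{-1/2}X_g'\epsilon_g,\qquad \eta_g=u_g\circ u_g-\sigma_g,\qquad\text{where }\sigma_g=E[u_g\circ u_g].$$

**Assumption 3.** $V=\sum_g a_g^2\operatorname{Var}(\eta_g)\succeq K^{-1}I$, and $E|\lambda'\eta_g|^p\le K$ for all $g$ and all unit vectors $\lambda$.

With $p=4$ this is the moment assumption of DBD, placed on the true scores and with the variance bounded below only on average. It holds, for example, for non-random regressors satisfying Assumption 2 and Gaussian errors whose covariance eigenvalues are bounded above and away from zero. In that case $\operatorname{Var}(\eta_g)=2\operatorname{Var}(u_g)\circ\operatorname{Var}(u_g)$.

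### 2.2. Auxiliary regression and limit distribution

Let $\hat\theta$ be the pooled least squares estimator. Put $\hat u_g=N_g^{-1/2}X_g'(Y_g-X_g\hat\theta)$ and $Z_g=\hat u_g\circ\hat u_g$. The statistic of DBD is
$$W=\hat S'\Big(\sum_g a_g^2\hat\eta_g\hat\eta_g'\Big)^{-1}\hat S,\qquad \hat S=\sum_g a_gZ_g,\qquad \hat\eta_g=Z_g-\bar Z-a_g\hat S .$$
We set $W=0$ if the matrix is singular.

**Remark 1.** The normal equations give $\sum_g\sqrt{N_g}\,\hat u_g=0$. Hence $N_1Z_{1,j}$ is one of the finitely many numbers $\big(\sum_{g\ge2}\pm\sqrt{N_gZ_{g,j}}\big)^2$. If $Z_{1,j}$ has no atoms, it cannot be independent of $Z_2,\dots,Z_G$. The independence required by Assumption 5 of DBD therefore fails for continuous data.

The population version of the auxiliary regression is the least squares decomposition
$$\sigma_g=\phi+\gamma N_g+b_g,\qquad \sum_g b_g=\sum_g N_gb_g=0 .$$
This defines $\phi$, $\gamma$ and $b_g$, and imposes no restriction. The auxiliary model of DBD corresponds to $b_g=0$, and their null hypothesis is $\gamma=0$. Let
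$$v=s_NV^{-1/2}\gamma,\qquad \Lambda=\|v\|^2,\qquad H=V^{-1/2}\Big(\sum_g a_g^2b_gb_g'\Big)V^{-1/2}.$$

In fixed dimension it is classical that residuals may replace errors in a regression of squares (White 1980; Koenker 1981). In growing dimension we need a spectral bound. Let $R$ be the $G\times k$ matrix with rows $(Z_g-u_g\circ u_g)'$, and let $a=(a_1,\dots,a_G)'$.

**Lemma 2.1.** *We always have $\max_gN_g/N_{tot}\le3\rho$. Under Assumptions 1–3 and $k\rho\le1$,*
$$\|R\|=O_P(k^{1/4}),\qquad \|R'a\|=O_P(k^{3/4}\rho^{1/2}).$$

Put $p_1=(3+\sqrt3)/2\approx2.366$ and $p_2=(3+\sqrt5)/2\approx2.618$, and define the continuous function
$$\nu(p)=\begin{cases}\dfrac{p-1}{2(p-2)}, & 2<p\le p_1,\\[2mm] 1+\dfrac{p}{2(p-2)(2p-1)}, & p_1<p<p_2,\\[2mm] \dfrac32, & p\ge p_2.\end{cases}$$

**Theorem 2.1.** *Let Assumptions 1–3 hold, with $b_g=0$ for all $g$ and $k^{\nu(p)}\rho\to0$. If $\gamma=0$, then*
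$$\sup_x\big|P(W\le x)-P(\chi^2_k\le x)\big|\to0 .$$
*More generally, if $\Lambda=O(\sqrt k)$, the same holds with the noncentral law $\chi^2_k(\Lambda)$.*

The proof uses Lemma 2.1 to pass to independent vectors. Lemma A.7 then expands the statistic into a degenerate quadratic form and a bias caused by studentization. Lemma A.4 bounds that bias and is the source of the three regimes.

**Remark 2.** For fixed $k$ the rate condition is $\rho\to0$, which is Assumption 8 of DBD. Their Assumption 7, a lower bound on $s_N^2/G$, is not needed. Their Assumption 4, that $\max_gN_g/N_{tot}\to0$, follows from Lemma 2.1. For fixed $k$ we need $4+\varepsilon$ moments of the scores in place of eight. Their theorem for independent auxiliary errors is recovered by setting $R=0$ in the fixed-$k$ part of our proof.

The rate condition cannot be relaxed for any $p$.

**Theorem 2.2.** *Fix $p>2$, and let $G$ run through even integers with $k^{\nu(p)}/G\to\tau\in(0,\infty)$. There are models satisfying Assumptions 1–3, with $K$ depending only on $p$, in which $\rho=1/G$, $\gamma=0$, $b_g=0$, the errors are uncorrelated and homoskedastic, and*
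$$\liminf_{G\to\infty}P\big(W>\chi^2_{k,1-\alpha}\big)>\alpha\qquad\text{for every }\alpha\in(0,1).$$

**Remark 3.** For $2<p<3$, using only the moment bound in Lemma A.4 would lead to the larger exponent $(2p-3)/(2p-4)$. The gain comes from the inequality $u_g\circ u_g\ge0$.

Weak dependence allows $\sigma_g$ to vary freely within a bounded range, so the condition $b_g=0$ is restrictive. The next result removes it.

**Theorem 2.3.** *Let Assumptions 1–3 hold, with arbitrary $b_g$, $\Lambda=O(\sqrt k)$ and $k^{3/2}\rho\to0$. Suppose that $k$ is bounded or that $p\ge4$. Then, with $\zeta\sim N(0,I_k)$,*
$$\sup_x\Big|P(W\le x)-P\big((\zeta+v)'(I+H)^{-1}(\zeta+v)\le x\big)\Big|\to0 .$$
*In particular, if $\gamma=0$, the test has asymptotic size at most its nominal level, and the $\chi^2_k$ approximation holds if and only if $\operatorname{tr}[H(I+H)^{-1}]=o(\sqrt k)$.*

**Remark 4.** Weak dependence does not imply $\gamma=0$. Take the intercept-only model with $\rho\to0$ and $\epsilon_g\sim N(0,(1+\kappa a_g)I)$ for a constant $\kappa$. All errors are independent, yet Theorem 2.1 gives $W\to_d\chi^2_1(\kappa^2/2)$. A rejection can thus reflect heteroskedasticity related to cluster size.

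## 3. Boundary Designs and Illustration

### 3.1. Boundary designs

Theorem 2.2 uses one design for each regime. In all three, half of the clusters have size $2k$ and half have size $k$, so $a_g=\pm G^{-1/2}$. The regressors are $X_g=\sqrt{N_g}\,O_g$, where $O_g$ is non-random with orthonormal columns.

Design B1, for $p\le p_1$, sets $\delta=k^{-p/(2p-2)}$. Design B2, for $p_1<p<p_2$, sets $\delta=k/G$. In both, let
$$L=\sqrt{G/(k\delta)},\qquad \pi=1/(\delta L^p),\qquad e=\mathbf 1/\sqrt k .$$
Independently for each cluster, draw a vector $\varsigma$ of $k$ random signs, a vector $\omega$ of $k$ Bernoulli($\delta$) variables, and a Bernoulli($\pi$) variable $\iota$, all independent. A small cluster has $\eta_g=\varsigma$. A large cluster has
$$\eta_g=\varsigma+\iota L(\omega-\delta\mathbf 1)+\pi^{-1/p}(\iota-\pi)e. \tag{1}$$
Set $u_{g,j}=\pm\sqrt{3+\eta_{g,j}}$ with further independent random signs, and
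$$\epsilon_g=O_gu_g+\sqrt3\,(I-O_gO_g')\zeta_g,$$
where $\zeta_g$ is an independent standard normal vector. The appendix checks that these definitions make sense for large $G$.

Design B3, for $p\ge p_2$, has independent standard normal errors.

### 3.2. Illustration

In B1 and B2 a rare shock raises about $k\delta$ squared scores of a cluster at once. Studentization gives that cluster less weight, and the reweighted sum no longer has mean zero. The two designs correspond to two limits on the width of the shock. In B1 the other coordinates barely move, and the moment bound in the direction $e$ is binding. In B2 the other coordinates fall to offset the shock, and nonnegativity is binding.

When $\rho$ is of order $1/G$, as for sizes spread evenly over an interval, Theorems 2.1 and 2.2 give the following sharp ranges.

| Moments $p$ | $11/5$ | $7/3$ | $5/2$ | $\ge p_2$ |
|---|---|---|---|---|
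| Range of $k$ | $o(G^{1/3})$ | $o(G^{1/2})$ | $o(G^{8/13})$ | $o(G^{2/3})$ |

## 4. Conclusion

The chi-square limit of the cluster-size test can be derived from the regression model, with estimated coefficients, heavy tails and many regressors. The condition $k^{\nu(p)}\rho\to0$ is sufficient and is sharp for each $p>2$. Heterogeneity in score variances that is orthogonal to cluster size makes the test conservative, whereas heterogeneity aligned with size can cause rejections. Our treatment of heterogeneity with growing $k$ uses four moments, and the sharp exponent for that problem with fewer moments remains open.

## Appendix A. Proofs

Constants $c,C>0$ do not depend on $G$, and all $o(\cdot)$ terms are uniform in the cluster indices. Since $\nu(p)=\nu(3)$ for $p\ge3$, we take $2<p\le3$, except where the proof of Theorem 2.3 uses fourth moments. Put
$$q=\frac p{p-1},\qquad \vartheta=\min\Big\{1,\frac{(p-1)^2}p\Big\}>\frac12 .$$
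Direct calculation gives
$$\nu(p)=\max\Big\{\frac{p-1}{2(p-2)},\ \frac{4\vartheta-1}{4\vartheta-2}\Big\}\ge\frac32. \tag{A.1}$$

We use the Rosenthal, Efron–Stein, bounded differences, symmetrization and contraction inequalities (Boucheron et al. 2013). We also use the inequality of von Bahr and Esseen (1965): $E|\sum_i d_i|^s\le2\sum_i E|d_i|^s$ for martingale differences $d_i$ and $1\le s\le2$.

**Proof of Lemma 2.1.** Let $w_g=N_g/N_{tot}$. We have $s_N^2\le\sqrt\rho\,s_N\sum_g|N_g-\bar N|\le2\sqrt\rho\,s_NN_{tot}$. Hence $w_g=1/G+a_gs_N/N_{tot}\le3\rho$.

The least squares formula gives $\hat u_g=u_g-d_g$, where
$$d_g=\sum_hM_{gh}u_h,\qquad M_{gh}=\sqrt{w_gw_h}\,Q_g\Big(\sum_lw_lQ_l\Big)^{-1},\qquad \|M_{gh}\|\le K^2\sqrt{w_gw_h}.$$
Given $X=(X_1,\dots,X_G)$, the $u_g$ are independent and centered, with covariance at most $K^2I$. Write $\|\cdot\|_4$ for the $\ell^4$ norm. Assumption 3 gives $E\|u_g\|_4^4\le Ck$, and hence $E\|u_g\|^4\le Ck^2$. Also,
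$$\|u_h\circ M_{gh}u_h\|^2\le Cw_gw_h\|u_h\|_4^2\|u_h\|^2,\qquad E\big[\|u_h\|_4^2\|u_h\|^2\big]\le Ck^{3/2}.$$
For $d_g^J=\sum_{h\notin J}M_{gh}u_h$, we have $E[(d^J_{g,j})^2\mid X]\le Cw_g$ and
$$E\big[\|d_g^J\|_4^4\mid X\big]\le Cw_g^2\Big(k+\sum_{h\notin J}w_h^2E[\|u_h\|^4\mid X_h]\Big).$$
The right side is independent of the clusters in $J$. Its mean is at most $Ckw_g^2$, because $k\rho\le1$.

Row $g$ of $R$ is $d_g\circ d_g-2u_g\circ M_{gg}u_g-2y_g$, where $y_g=u_g\circ d_g^{\{g\}}$. The first two terms form a matrix with expected squared Frobenius norm at most $Ck^{3/2}\rho$. That matrix satisfies both claimed bounds, so it remains to treat the $y_g$.

In $\sum_ga_gy_g=\sum_{g\ne h}a_g\,u_g\circ M_{gh}u_h$, terms with different sets $\{g,h\}$ are orthogonal. Its expected squared norm is therefore at most $C\sum_{g,h}a_g^2kw_gw_h\le Ck\rho$.

For $g\ne h$ and $J=\{g,h\}$,
$$\begin{aligned}y_g'y_h={}&u_g'(u_h\circ d_g^J\circ d_h^J)+u_g'(u_h\circ M_{gh}u_h\circ d_h^J)\\&+u_h'(u_g\circ M_{hg}u_g\circ d_g^J)+(u_g\circ M_{hg}u_g)'(u_h\circ M_{gh}u_h).\end{aligned}$$
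Condition on $X$, and in each of the first three terms integrate out the leading factor first. The four second moments are at most constant multiples of
$$kw_gw_h,\qquad k^{3/2}w_gw_h^2,\qquad k^{3/2}w_g^2w_h,\qquad k^3w_g^2w_h^2 .$$
Each is at most $Ckw_gw_h$. Further, $E\|y_g\|^4\le E[\|u_g\|_4^4\|d_g^{\{g\}}\|_4^4]\le Ck^2w_g^2$. Thus $E\sum_{g,h}(y_g'y_h)^2\le Ck$. This sum bounds the fourth power of the spectral norm of the matrix with rows $y_g'$. ∎

From now on Assumptions 1–3 hold, $k\rho\to0$ and $\Lambda=O(\sqrt k)$. Define
$$z_g=V^{-1/2}\eta_g,\qquad \xi_g=a_gz_g,\qquad c_g=a_gV^{-1/2}b_g,$$
$$S_J=\sum_{g\notin J}\xi_g,\qquad B_J=\Big(\rho I+\sum_{g\notin J}\xi_g\xi_g'\Big)^{-1}.$$
We omit $J$ when it is empty, and write $B_{Jh}$ for $B_{J\cup\{h\}}$. The ridge $\rho I$ only ensures invertibility; see Jing et al. (2026) for a related use of regularization.

The $\xi_g$ are independent and centered, with $\sum_gE\xi_g\xi_g'=I$. The entries of $\sigma_g$ lie in $[0,K^2]$, and $b_g=\sigma_g-\bar\sigma-a_gs_N\gamma$, so $\|c_g\|^2\le Ca_g^2k$. Assumption 3 and the Jensen and Rosenthal inequalities give
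$$E|\lambda'\xi_g|^p\le C|a_g|^p\|\lambda\|^p,\qquad E\|\xi_g\|^p\le C(a_g^2k)^{p/2},\qquad E\|S_J\|^p\le Ck^{p/2}. \tag{A.2}$$
In particular, $E\xi_g\xi_g'\preceq Ca_g^2I$. Note that $\sum_g|a_g|^p\le\rho^{(p-2)/2}\to0$. For non-random $\Gamma_g\succeq0$ with bounded traces, the von Bahr–Esseen inequality with $s=p/2$ therefore gives
$$\sum_g\big(\xi_g'\Gamma_g\xi_g-E\,\xi_g'\Gamma_g\xi_g\big)=o_P(1). \tag{A.3}$$

The first lemma uses the truncation method for smallest eigenvalues, as in Koltchinskii and Mendelson (2015).

**Lemma A.1.** *Let $x_g=\xi_g$ for all $g$, or $x_g=\xi_g+c_g$ for all $g$. For each $\varepsilon>0$ there is $c>0$ such that, for large $G$ and $|J|\le3$,*
$$P\Big(\lambda_{\min}\Big(\sum_{g\notin J}x_gx_g'\Big)<1-\varepsilon\Big)\le e^{-c/\rho}.$$
*Moreover, every moment of $\|B_J\|$ is bounded, and $E(B_J-I)^2\preceq o(1)I$.*

**Proof.** Let $\psi(t)=\min(t^2,M^2)$, with $M$ a large constant. If $EY=0$ and $E|Y|^p\le C$, then $E\psi(Y+s)\ge EY^2-CM^{2-p}$ for every real $s$. For $|s|\le M/2$ this follows from
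$$E\psi(Y+s)\ge E[(Y^2+2sY)1_{|Y|\le M/2}]\ge EY^2-3E[Y^21_{|Y|>M/2}].$$
For $|s|>M/2$, Chebyshev's inequality gives $E\psi(Y+s)\ge M^2/16-EY^2\ge EY^2$.

Ignore clusters with $a_g=0$. For a unit vector $\lambda$, we have $\sum_{g\notin J}(\lambda'x_g)^2\ge\sum_{g\notin J}a_g^2\psi(\lambda'x_g/a_g)$. The right side has mean at least $1-C\rho-CM^{2-p}\ge1-\varepsilon/2$ for suitable $M$. By symmetrization and contraction, its largest deviation from the mean over unit $\lambda$ has expectation at most
$$CM\Big(\sum_g a_g^2E\|x_g\|^2\Big)^{1/2}\le CM\sqrt{k\rho}\to0.$$
Changing $x_g$ changes that deviation by at most $M^2a_g^2$, and $\sum_g a_g^4\le\rho$. The bounded differences inequality proves the first claim. The moment bounds follow because $\|B_J\|\le1/\rho$.

Checking eigenvalues shows that $(B_J-I)^2\preceq B_J^{-1}-I+\delta_JI$, where
$$\delta_J=(1-\|B_J\|^{-1})_++(\|B_J\|-1)_+^2.$$
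We have $E\delta_J\to0$ and $EB_J^{-1}\preceq(1+\rho)I$, which proves the last claim. ∎

Let
$$f_g=a_g\bar z+a_g^2S,\qquad A=\sum_g(\xi_g+c_g-f_g)(\xi_g+c_g-f_g)'.$$

**Lemma A.2.** *We have $\sum_g\|f_g\|^2=O_P(k\rho)$ and $P(A\succeq I/4)\to1$. If $\sqrt{k\rho}\,\|R\|+\|R'a\|=o_P(1)$, and in particular if $k^{3/2}\rho\to0$, then*
$$W=(S+v)'A^{-1}(S+v)+o_P(\sqrt k).$$
*If $b_g=0$ for all $g$ and $k^{3/2}\rho\to0$, then $A^{-1}$ may be replaced by $B$.*

**Proof.** The first two claims follow from $E\|\bar z\|^2\le Ck/G$, $E\|S\|^2=k$ and Lemma A.1.

We have $V^{-1/2}\hat S=S+v+V^{-1/2}R'a$. The matrix with rows $a_g\hat\eta_g'V^{-1/2}$ is the matrix with rows $(\xi_g+c_g-f_g)'$ plus
$$\operatorname{diag}(a)\,(I-\mathbf 1\mathbf 1'/G-aa')\,RV^{-1/2}.$$
This last matrix has norm at most $C\sqrt\rho\,\|R\|=o_P(k^{-1/2})$. The standardized covariance estimator thus lies between $(1-\varepsilon)A$ and $(1+\varepsilon)A$ for some $\varepsilon=o_P(k^{-1/2})$. Therefore
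$$\sqrt W=\big(1+o_P(k^{-1/2})\big)\big(\|A^{-1/2}(S+v)\|+o_P(1)\big).$$
Since $\|S+v\|=O_P(\sqrt k)$, squaring gives the expansion. Lemma 2.1 verifies its hypothesis when $k^{3/2}\rho\to0$.

If all $b_g=0$, then
$$\|A-B^{-1}\|\le\rho+2\Big\|\sum_g a_g\xi_g\Big\|\|\bar z\|+2\Big\|\sum_g a_g^2\xi_g\Big\|\|S\|+\sum_g\|f_g\|^2=O_P(k\rho).$$
Replacing $A^{-1}$ by $B$ therefore changes the quadratic form by $O_P(k^2\rho)=o_P(\sqrt k)$. ∎

The next lemma is of a standard type; compare Peng and Schick (2018).

**Lemma A.3.** *Let $k\to\infty$, and let $M$ be non-random with $0\preceq M\preceq I$ and $\operatorname{tr}M^2\ge ck$. Then*
$$\frac{\sum_{g\ne h}\xi_g'M\xi_h}{\sqrt{2\operatorname{tr}M^2}}\to_dN(0,1).$$

**Proof.** Put $y_g=M^{1/2}\xi_g$ and $T_h=\sum_{g>h}Ey_gy_g'\preceq I$. The numerator is the sum of the martingale differences $2y_g'\sum_{h<g}y_h$. By (A.2), their $p$th absolute moments add up to $o(k^{p/2})$. Their conditional variances add up to
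$$4\sum_hy_h'T_hy_h+8\sum_{l<h}y_l'T_hy_h .$$
The second term has mean zero and variance $O(k)$. The first has mean $2\operatorname{tr}M^2-O(k\rho)$, and it deviates from this mean by $o_P(k)$, by (A.3). The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) applies. ∎

For non-random $M\succeq0$, define
$$\varphi_M(x)=\frac{x'Mx}{1+x'Mx},\qquad m_g(M)=E\frac{\xi_g}{1+\xi_g'M\xi_g}=-E[\xi_g\varphi_M(\xi_g)].$$

**Lemma A.4.** *Let $k\to\infty$ and $k^{\nu(p)}\rho=O(1)$.*

*(i) There are numbers $\mu_g$ with $\|m_g(M)\|\le(1+\|M\|)\mu_g$ for all $M\succeq0$ and $\mu:=\sum_g\mu_g=O(k^{1/4})$. If $k^{\nu(p)}\rho\to0$, then $\mu=o(k^{1/4})$.*

*(ii) $\rho^{(p-2)/2}\sum_gE\min(1,\|\xi_g\|^3)=o(\sqrt k)$.*

**Proof.** Fix $g$. Let $Y_1=|\mathbf 1'\eta_g|/\sqrt k$ and $Y_2=k^{-1}\sum_j|\eta_{g,j}|^p$, so that $EY_1^p\le K$ and $EY_2\le K$. Squares are nonnegative, so $\eta_{g,j}\ge-K^2$ and
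$$\sum_j|\eta_{g,j}|\le2K^2k+\sqrt k\,Y_1.$$
By Hölder's inequality,
$$\|\eta_g\|^2\le\Big(\sum_j|\eta_{g,j}|\Big)^{\frac{p-2}{p-1}}(kY_2)^{\frac1{p-1}}\le Ck\,Y_2^{\frac1{p-1}}+k^{q/2}\,Y_1^{\frac{p-2}{p-1}}Y_2^{\frac1{p-1}} .$$
The random factor in the first term has a bounded moment of order $p-1$. By Hölder's inequality again, that in the second term has a bounded moment of order $p/2$. Hence, for $s\ge p/2$,
$$E\min(1,\|\xi_g\|^2)^s\le C(a_g^2k)^{\min(s,\,p-1)}+C|a_g|^pk^{pq/4}. \tag{A.4}$$

(i) We have $\varphi_M(x)\le(1+\|M\|)\min(1,\|x\|^2)$. Apply Hölder's inequality to $\lambda'm_g(M)$, and use (A.4) with $s=q\ge p/2$. This gives the bound with
$$\mu_g=C|a_g|(a_g^2k)^\vartheta+C|a_g|^pk^{p/4}.$$
Summing over $g$,
$$k^{-1/4}\mu\le C\Big(\rho k^{\frac{4\vartheta-1}{4\vartheta-2}}\Big)^{\vartheta-1/2}+C\Big(\rho k^{\frac{p-1}{2(p-2)}}\Big)^{(p-2)/2}.$$
Both assertions follow from (A.1).

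(ii) By (A.4) with $s=3/2$, the expression is at most
$$C\rho^{(p-2)/2}k\,(k\rho)^{\min(1/2,\,p-2)}+C\rho^{p-2}k^{pq/4}.$$
By (A.1), $\rho^{p-2}\le Ck^{-(p-1)/2}$ and $\rho\le Ck^{-3/2}$. The second term is $o(\sqrt k)$ because $q<2$. The first is at most $Ck^{(p-1)/4}$ if $p\le5/2$, and at most $Ck^{3/2}\rho^{3/4}$ otherwise. In both cases it is $O(k^{3/8})$. ∎

Let $E_g$ denote integration over $\xi_g$ alone, and let $D_gF=F-E_gF$. The Sherman–Morrison formula gives, for $h\notin J$,
$$B_J\xi_h=\frac{B_{Jh}\xi_h}{1+\xi_h'B_{Jh}\xi_h},\qquad E_h[B_J\xi_h]=B_{Jh}\,m_h(B_{Jh}). \tag{A.5}$$
The next inequality is a known bound for the discrete divergence operator; see Decreusefond and Halconruy (2019).

**Lemma A.5.** *Let $F_g$ and $F_g^h$ be square-integrable functions of $\xi_1,\dots,\xi_G$, where $F_g^h$ does not depend on $\xi_h$. Then*
$$E\Big(\sum_gD_gF_g\Big)^2\le\sum_gEF_g^2+\sum_{g\ne h}E(F_g-F_g^h)^2 .$$

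**Proof.** The $D_g$ are commuting orthogonal projections in $L^2$. So, for $g\ne h$,
$$E[D_gF_g\,D_hF_h]=E[D_gD_hF_g\cdot D_gD_hF_h]\le\tfrac12E(D_hF_g)^2+\tfrac12E(D_gF_h)^2 .$$
Finally, $D_hF_g=D_h(F_g-F_g^h)$. ∎

**Lemma A.6.** *Let $n(\cdot)$ be a non-random continuous map from positive semidefinite matrices to $\mathbb R^k$. Suppose that $\|n(M)\|\le\alpha_0(1+\|M\|)$, and that $\|n(M)-n(M-zz')\|\le\alpha_1\|z\|^{p-1}$ whenever $zz'\preceq M$. Then, for $|J|\le1$,*
$$E\Big(\sum_{h\notin J}D_h\big[n(B_{Jh})'B_J\xi_h\big]\Big)^2\le C(\alpha_0^2+\alpha_1^2k).$$

**Proof.** Let $F_h=n(B_{Jh})'B_J\xi_h$. By (A.5) and Lemma A.1, $EF_h^2\le Ca_h^2\alpha_0^2$.

For $l\notin J\cup\{h\}$, obtain $F_h^l$ by replacing $\xi_l$ with zero. Put $M=B_{Jhl}$ and $z=M\xi_l/(1+\xi_l'M\xi_l)^{1/2}$. Then $M_1:=B_{Jh}=M-zz'$ and $\|z\|^2\le\|M\|$. With $r=\xi_h'M\xi_h$ and $r_1=\xi_h'M_1\xi_h$,
$$F_h-F_h^l=\frac{(n(M_1)-n(M))'M_1\xi_h}{1+r_1}-\frac{(n(M)'z)(z'\xi_h)}{1+r_1}+n(M)'M\xi_h\,\frac{(z'\xi_h)^2}{(1+r)(1+r_1)} .$$
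Condition on $M$, which is independent of $\xi_h$ and $\xi_l$. Powers of $\|M\|$ are controlled by Lemma A.1.

In the first two terms, integrate over $\xi_h$ and then over $\xi_l$. Using $\|z\|^{2p-2}\le\|M\|^{p-2}\|M\xi_l\|^2$, their second moments are at most $Ca_h^2a_l^2\alpha_1^2k$ and $Ca_h^2a_l^2\alpha_0^2$.

In the third term the fraction lies in $[0,1]$. The $E_l$-expectation of its square is thus at most $Ca_l^2\|M\xi_h\|^2/(1+r)\le Ca_l^2\|M\|$. So this term also has second moment at most $Ca_h^2a_l^2\alpha_0^2$. Lemma A.5 completes the proof. ∎

Define
$$U=\sum_{g\ne h}\xi_g'\xi_h,\qquad \mathcal B=\sum_{g\ne h}m_g(B_{gh})'B_{gh}\,m_h(B_{gh}).$$
The term $\mathcal B$ comes from the off-diagonal entries of a hat matrix. The mean of such entries also drives the counterexample of Li et al. (2026), and a related conditional kernel appears in Wang and Zhou (2026).

**Lemma A.7.** *If $k\to\infty$ and $k^{\nu(p)}\rho=O(1)$, then*
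$$S'BS=k+U+\mathcal B+o_P(\sqrt k),\qquad E|\mathcal B|\le C\mu^2 .$$

**Proof.** The bound on $\mathcal B$ follows from Lemmas A.1 and A.4. Let
$$P_{gh}=\xi_g'B\xi_h,\qquad \beta_J=B_JS_J,\qquad t_h=\xi_h'\beta_h,\qquad F_g=\sum_{h\ne g}(P_{gh}-\xi_g'\xi_h).$$
Since $\sum_gP_{gg}=k-\rho\operatorname{tr}B$,
$$S'BS=k+U+\sum_gD_gF_g+\sum_gE_gF_g+O_P(k\rho).$$
The Sherman–Morrison formula gives
$$P_{hh}=\varphi_{B_h}(\xi_h),\qquad \beta-\beta_h=(1-t_h)B\xi_h,\qquad B_h-B=\frac{B\xi_h\xi_h'B}{1-P_{hh}} .$$
The matrix $(P_{gh})$ lies between $0$ and $I$, so $\sum_{g\ne h}P_{gh}^2\le P_{hh}(1-P_{hh})$ for each $h$.

*Step 1: We show that $E\|\beta_g-S_g\|^2=o(k)$.*

Since $\varphi_M(x)\le(\|M\|\|x\|^2)^{(p-2)/2}$, Hölder's inequality and (A.2) give, for non-random $\lambda$ and $M$,
$$E[(\lambda'\xi_h)^2\varphi_M(\xi_h)]\le C(k\rho)^{(p-2)/2}(1+\|M\|)\,a_h^2\|\lambda\|^2. \tag{A.6}$$
Hölder's inequality also gives $E[(1+\|B_h\|)^2\|\beta_h\|^2]\le Ck$. For $|J|\le1$ and $h\notin J$, we conclude that
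$$E[(1+\|B_h\|)t_h^2P_{hh}]+EP_{hh}^2+E\|B_J\xi_h-\xi_h\|^2=o(k)\,a_h^2. \tag{A.7}$$
For the first term, use (A.6) conditionally with $\lambda=\beta_h$. For the second, use $P_{hh}^2\le\|B_h\|\|\xi_h\|^2P_{hh}$ and sum (A.6) over a basis. For the third, write
$$B_J\xi_h-\xi_h=(1-\varphi)(B_{Jh}-I)\xi_h-\varphi\,\xi_h,\qquad \varphi=\varphi_{B_{Jh}}(\xi_h),$$
and use Lemma A.1 and (A.6).

Next, $(\beta-S)-(\beta_h-S_h)=(B\xi_h-\xi_h)-t_hB\xi_h$, and $\|B\xi_h\|^2\le\|B_h\|P_{hh}$. By (A.7), the expected squared norms of these differences add up to $o(k)$. By (A.5), $\|E(\beta-S)\|\le C\mu=o(\sqrt k)$. The Efron–Stein inequality gives $E\|\beta-S\|^2=o(k)$, and hence the claim.

*Step 2: We show that $\sum_gD_gF_g=o_P(\sqrt k)$.*

We have $F_g=\xi_g'(\beta_g-S_g)-t_gP_{gg}$. So $\sum_gEF_g^2=o(k)$ by Step 1 and (A.7). Obtain $F_g^h$ by replacing $\xi_h$ with zero. From $F_g=\xi_g'\beta-P_{gg}-\xi_g'S_g$ we get
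$$F_g-F_g^h=(P_{gh}-\xi_g'\xi_h)-t_hP_{gh}+\frac{P_{gh}^2}{1-P_{hh}} .$$
For fixed $h$, the squares of the last two terms sum over $g\ne h$ to at most $t_h^2P_{hh}$ and $P_{hh}^2$. Both are covered by (A.7). The first term equals
$$(1-P_{gg})\,\xi_g'(B_g\xi_h-\xi_h)-P_{gg}\,\xi_g'\xi_h .$$
Integrating over $\xi_g$ first, (A.6) and (A.7) show that its second moment is $o(k)a_g^2a_h^2$. Lemma A.5 proves the claim.

*Step 3: We show that $\sum_gE_gF_g=\mathcal B+o_P(\sqrt k)$.*

Fix $g\ne h$, and let
$$M=B_{gh},\quad x=\xi_g'M\xi_h,\quad r_g=\xi_g'M\xi_g,\quad r_h=\xi_h'M\xi_h,\quad y=\frac{x}{\sqrt{(1+r_g)(1+r_h)}}.$$
The rank-two inversion formula gives
$$P_{gh}=\frac{x}{(1+r_g)(1+r_h)-x^2}=\frac{x}{(1+r_g)(1+r_h)}+P_{gh}\,y^2 .$$
Since $x^2\le r_gr_h$, we have $|P_{gh}|\le|x|/(1+r_g+r_h)\le|y|$. By (A.5),
$$\big|E_gP_{gh}-m_g(B_{gh})'B_g\xi_h\big|\le E_g|y|^3 .$$
Now $y^2\le\varphi_M(\xi_h)$ and $|y|\le|\xi_g'z|$, where $z=M\xi_h/\sqrt{1+r_h}$ satisfies $\|z\|^2\le\|M\|\varphi_M(\xi_h)$. Writing $|y|^3=|y|^p|y|^{3-p}$, we obtain
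$$E_g|y|^3\le C|a_g|^p\|M\|^{p/2}\varphi_M(\xi_h)^{3/2}\le C|a_g|^p(1+\|M\|)^3\min(1,\|\xi_h\|^3).$$
As $M$ is independent of $\xi_h$, Lemma A.4(ii) yields
$$\sum_gE_gF_g=\sum_{g\ne h}m_g(B_{gh})'B_g\xi_h+o_P(\sqrt k).$$

Split each summand into its $E_h$ part and its $D_h$ part. By (A.5), the $E_h$ parts add up to $\mathcal B$. For any $M\succeq zz'$ and any vector $w$,
$$|\varphi_M(w)-\varphi_{M-zz'}(w)|\le\min\{1,(w'z)^2\}\le|w'z|^{p-1}.$$
So Lemma A.6 applies to $n=m_g$ and $J=\{g\}$, with $\alpha_0=\mu_g$ and $\alpha_1=C|a_g|^p$. The sum of all the $D_h$ parts therefore has $L^2$ norm at most $C(\mu+\rho^{(p-2)/2}\sqrt k)=o(\sqrt k)$. ∎

**Proof of Theorem 2.1.** By passing to subsequences, we may assume that $k\to\infty$, or that $k$ is constant and $v$ converges. In each case the limit law below is continuous, so convergence in distribution gives uniform convergence of distribution functions.

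Suppose that $k$ is constant. Lyapunov's theorem gives $S\to_dN(0,I)$, and (A.3) gives $B\to_PI$. By Lemma A.2, $W=\|S+v\|^2+o_P(1)$, as required.

Suppose that $k\to\infty$. By Lemma A.2,
$$W=S'BS+2v'BS+v'Bv+o_P(\sqrt k).$$
Lemmas A.4 and A.7 give $S'BS=k+U+o_P(\sqrt k)$. Lemma A.6 with $n\equiv v$, together with (A.5), gives $v'BS=O_P(\|v\|(1+\mu))=o_P(\sqrt k)$. Lemma A.1 gives $v'Bv=\Lambda+o_P(\sqrt k)$. By Lemma A.3,
$$\frac{W-k-\Lambda}{\sqrt{2k}}\to_dN(0,1).$$
The same limit holds with $\chi^2_k(\Lambda)$ in place of $W$, because $\Lambda=O(\sqrt k)$. ∎

**Proof of Theorem 2.2.** We use the designs of Section 3. Here $k\to\infty$. By Lemma A.3, it suffices to show that
$$W\ge k+U+c\sqrt k+o_P(\sqrt k)\qquad\text{for some }c>0. \tag{A.8}$$

*Step 1: Designs B1 and B2 satisfy the assumptions.*

In B1, we have $L\delta=\pi^{-1/p}k^{-1/2}$ and $G\pi^{2/q}=G^{2-p}k^{p/2}$. In B2, we have $L\delta=1$ and $G\pi^{2/q}=G(k/G)^{2\vartheta}$. Since $G\asymp k^{\nu(p)}$, in both designs
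$$G\pi^{2/q}\asymp\sqrt k. \tag{A.9}$$
Also $\pi\to0$, $\delta\to0$, $L\to\infty$ and $k\delta\to\infty$. In B2 the last limit uses $\nu(p)<\nu(p_1)=1+\sqrt3/2<2$.

The values of $L\delta$ show that every coordinate of (1) is at least $-3$. So $u_g$ is well defined and equals the normalized score. We have $\Omega_g=3I$ and $\sigma_g=3\cdot\mathbf 1$, so $\gamma=0$ and $b_g=0$. For a unit vector $\lambda$, Rosenthal's inequality gives
$$E|\iota L\lambda'(\omega-\delta\mathbf 1)|^p\le C\pi L^p(\delta^{p/2}+\delta)\le C .$$
The other two terms of (1) also have bounded $p$th moments in every direction. Finally,
$$V=I+\tfrac12L^{2-p}(1-\delta)I+\tfrac12\pi^{1-2/p}(1-\pi)ee' .$$
Thus Assumption 3 holds, $\|V-I\|\to0$, and $e$ is an eigenvector of $V$.

*Step 2: Designs B1 and B2 satisfy (A.8).*

Here $\nu(p)>3/2$, so Lemmas A.2 and A.7 give $W=k+U+\mathcal B+o_P(\sqrt k)$. Small clusters have $m_g=0$ by symmetry. Large clusters share one function $m$.

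Let $\eta$ be a fresh copy of (1), and put $\xi=G^{-1/2}V^{-1/2}\eta$ and $\Gamma=E[\xi\xi'\mid\iota=1]$. Given $\iota=1$, we have $\|\xi\|^2\to1$ in $L^1$. Indeed, $\|\omega-\delta\mathbf 1\|^2/(k\delta)\to1$ in $L^2$, while $k/G\to0$ and $\pi^{-2/p}/G\le1/(k\delta)\to0$.

By (A.3), Lemma A.1 and a union bound, with probability tending to one every $M=B_{gh}$ satisfies
$$\|M\|\le2,\qquad \operatorname{tr}(M^{-1}\Gamma)\le2,\qquad e'M^{-1}e\le2 .$$
For the last two bounds we used $M^{-1}\preceq B^{-1}$.

Fix such an $M$, and write $\varphi=\varphi_M(\xi)$. Given $\iota=1$, Markov's inequality shows that, for large $G$, the bounds $\xi'M^{-1}\xi\le8$ and $\|\xi\|^4\ge1/2$ both hold with probability at least $1/2$. On that event $\xi'M\xi\ge\|\xi\|^4/\xi'M^{-1}\xi\ge1/16$. Hence $E[\varphi\mid\iota=1]\ge1/34$. When $\iota=0$ we have $\varphi\le Ck/G$, so $E\varphi\to0$. By (1),
$$E[e'\eta\,\varphi]=\pi^{1/q}\big(E[\varphi\mid\iota=1]-E\varphi\big)+E[\iota Le'(\omega-\delta\mathbf 1)\varphi]+E[e'\varsigma\,\varphi].$$
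The last two terms are bounded in absolute value by $\pi L\sqrt\delta=\pi^{1/q}\delta^{1/2-1/p}$ and by $\pi+Ck/G$. Both bounds are $o(\pi^{1/q})$; for $k/G$ this uses (A.9) and $k^{3/2}/G\to0$.

Therefore $|e'm(M)|\ge cG^{-1/2}\pi^{1/q}$. By the Cauchy–Schwarz inequality, $m(M)'Mm(M)\ge(e'm(M))^2/2$. Summing over pairs of large clusters gives $\mathcal B\ge cG\pi^{2/q}$ with probability tending to one. Now (A.9) proves (A.8).

*Step 3: Design B3 satisfies (A.8).*

The $u_g$ are independent $N(0,I_k)$, so the assumptions hold for every $p$, with $\gamma=0$ and $b_g=0$. Here $d_g=\sqrt{w_g}\,\zeta$, where $\zeta=\sum_h\sqrt{w_h}\,u_h\sim N(0,I_k)$. Row $g$ of $R$ is
$$w_g\,\zeta\circ\zeta-2\sqrt{w_g}\,u_g\circ\zeta.$$
A $G\times k$ standard Gaussian matrix has norm $O_P(\sqrt G)$, and $\max_j|\zeta_j|=O_P(\sqrt{\log k})$. Thus $\|R\|=O_P(\sqrt{\log k})$. Each coordinate of $R'a$ has second moment $O(1/G)$. So Lemma A.2 gives $W=S'A^{-1}S+o_P(\sqrt k)$.

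The coordinates of $\xi_g$ are independent, and $t\mapsto t/(1+t)$ is 1-Lipschitz on $[0,\infty)$. Hence
$$\|m_g(M)\|\le G^{-1/2}\operatorname{Var}(\xi_g'M\xi_g)^{1/2}\le CG^{-3/2}\sqrt k\,\|M\| .$$
It follows that $E|\mathcal B|\le Ck/G$. By Lemma A.7, $W_0:=S'BS=k+U+o_P(\sqrt k)$.

Because $a_g^2=1/G$,
$$A=\sum_g\xi_g\xi_g'-\bar z\bar z'-SS'/G\preceq B^{-1}-SS'/G .$$
Whenever $A\succ0$, this gives $S'A^{-1}S\ge W_0/(1-W_0/G)\ge W_0+W_0^2/G$. Finally, $W_0^2/G=(\tau+o_P(1))\sqrt k$. ∎

**Proof of Theorem 2.3.** Let $x_g=\xi_g+c_g$ and $T=\sum_gEx_gx_g'=I+H$. Note that $\operatorname{tr}H\le Ck$. We again pass to subsequences.

If $k$ is constant, then $A-T\to_P0$ by (A.3), Lemma A.2 and $E\|\sum_g c_g\xi_g'\|^2\le Ck^2\rho$. The approximation follows from Lemma A.2 and Lyapunov's theorem.

Now let $k\to\infty$, so that (A.2) holds with $p=4$. With $y=T^{-1}(S+v)$,
$$(S+v)'A^{-1}(S+v)=y'Ty-y'(A-T)y+\|A^{-1/2}(A-T)y\|^2. \tag{A.10}$$
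We show that the last two terms are $o_P(\sqrt k)$. Let $\Xi$ and $\Phi$ have rows $x_g'$ and $f_g'$. Put $\Delta_g=x_gx_g'-Ex_gx_g'$ and $\Delta=\sum_g\Delta_g$. Then
$$A-T=\Delta-\Phi'\Xi-(\Xi-\Phi)'\Phi,\qquad \|A^{-1/2}(\Xi-\Phi)'\|=1,\qquad \|A^{-1/2}\Xi'\|=O_P(1).$$

*Step 1: The terms involving $\Phi$.*

We have $\|\Phi y\|^2=O_P(k^2\rho)=o_P(\sqrt k)$. For $j=1,2$,
$$\Big\|\sum_g a_g^j\xi_g\Big\|=O_P\big(\sqrt{k\rho^j}\big),\qquad \Big\|T^{-1}\sum_g a_g^jc_g\Big\|\le\rho^{(j-1)/2}.$$
The second vector is non-random, so $\sum_g a_g^jx_g'y=O_P(\rho^{(j-1)/2}k^{1/4})$. Therefore
$$\Phi'\Xi y=\bar z\sum_g a_gx_g'y+S\sum_g a_g^2x_g'y$$
has norm $O_P(k^{3/4}\sqrt\rho)=o_P(1)$. It remains to show that $y'\Delta y$ and $\|A^{-1/2}\Delta y\|^2$ are $o_P(\sqrt k)$.

*Step 2: The leave-one-out terms.*

Put $y_g=T^{-1}\xi_g$, $y^g=y-y_g$ and $y^{gh}=y-y_g-y_h$. Let $\kappa_g=a_g^2k+(c_g'T^{-1}v)^2$, so that $\sum_g\kappa_g\le Ck$. We have
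$$\Delta_g=\xi_g\xi_g'-E\xi_g\xi_g'+c_g\xi_g'+\xi_gc_g'.$$
So any $w$ independent of $\xi_g$ satisfies
$$E\|\Delta_gw\|^2\le Ca_g^2k\,E\big[a_g^2\|w\|^2+(c_g'w)^2\big],$$
$$E(w'\Delta_gw)^2\le Ca_g^2\,E\big[a_g^2\|w\|^4+\|w\|^2(c_g'w)^2\big].$$
For $w=y^g$ or $w=y^{gh}$, we have $E\|w\|^4\le Ck^2$ and $E(c_g'w)^4\le C\kappa_g^2$, so both bounds are at most $Ck\rho\kappa_g$. For $w=y_h$, both are at most $Ck\rho\kappa_ga_h^2$.

Apply Lemma A.5 to the coordinates of $\Delta_gy^g$ and to $(y^g)'\Delta_gy^g$, all of which have $E_g$-mean zero. Deleting $\xi_h$ changes them by $\Delta_gy_h$ and by $2y_h'\Delta_gy^{gh}+y_h'\Delta_gy_h$, respectively. We obtain
$$E\Big\|\sum_g\Delta_gy^g\Big\|^2+E\Big(\sum_g(y^g)'\Delta_gy^g\Big)^2\le Ck^2\rho=o(\sqrt k).$$

*Step 3: The remaining terms.*

Let $\ell_g=\Delta_gy_g$ and $\ell=\sum_g\ell_g$. The part of $\Delta y$ not covered by Step 2 is $\ell$. The part of $y'\Delta y$ not covered is
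$$\sum_gy_g'\ell_g+2v'T^{-1}\ell+2\sum_{g\ne h}y_h'\ell_g. \tag{A.11}$$
Write $\ell=\sum_gx_g(x_g'y_g)-\sum_gE[x_gx_g']y_g$. We have $\sum_gE(x_g'y_g)^2\le Ck^2\rho$, and the last sum has expected squared norm at most $Ck^2\rho^2$. Thus $\|A^{-1/2}\ell\|^2=O_P(k^2\rho)$. Since $E\|\Xi T^{-1}v\|^2\le\Lambda$, also $v'T^{-1}\ell=O_P(k^{5/4}\sqrt\rho)=o_P(\sqrt k)$. The first sum in (A.11) has expected absolute value at most $Ck^2\rho$.

In the last sum of (A.11), split $\ell_g$ into its mean and its centered part. We have $E\ell_g=E[x_g(x_g'y_g)]$, so the Cauchy–Schwarz inequality gives $\|T^{-1}\sum_{g\ne h}E\ell_g\|\le Ck\sqrt\rho$ for each $h$. The means therefore contribute $O_P(k\sqrt\rho)$.

For the centered parts, the sums over $h<g$ and over $h>g$ are martingales in increasing and decreasing $g$. By the von Bahr–Esseen inequality, their absolute moments of order $4/3$ are at most $C\sum_gE\|\ell_g\|^{4/3}\le Ck^2\rho$. So (A.11) is $o_P(\sqrt k)$.

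*Step 4: The limit law.*

By Lemma A.2, (A.10) and Steps 1–3, $W=y'Ty+o_P(\sqrt k)$. Also $\operatorname{Var}(\sum_g\xi_g'T^{-1}\xi_g)\le Ck^2\rho$ and $v'T^{-1}S=O_P(k^{1/4})$. Hence
$$W=\operatorname{tr}T^{-1}+v'T^{-1}v+\sum_{g\ne h}\xi_g'T^{-1}\xi_h+o_P(\sqrt k).$$
Jensen's inequality and $\operatorname{tr}H\le Ck$ give $\operatorname{tr}T^{-2}\ge ck$. By Lemma A.3,
$$\frac{W-\operatorname{tr}T^{-1}-v'T^{-1}v}{\sqrt{2\operatorname{tr}T^{-2}}}\to_dN(0,1).$$
By Lyapunov's theorem, the same holds for $(\zeta+v)'T^{-1}(\zeta+v)$. This proves the approximation.

Finally, let $\gamma=0$. The size bound follows from $T^{-1}\preceq I$. Put $d=\operatorname{tr}[H(I+H)^{-1}]$. The form $\zeta'T^{-1}\zeta$ has mean $k-d$ and variance in $[2k-4d,\,2k]$. If $k\to\infty$, its normal limit therefore agrees with that of $\chi^2_k$ exactly when $d=o(\sqrt k)$. If $k$ is constant, a subsequential limit $M\preceq I$ of $T^{-1}$ gives $\zeta'M\zeta\sim\chi^2_k$ exactly when $M=I$, that is, when $d\to0$. ∎
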